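\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\BS}{BS}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\D{\mathbf D}
\def\E{\mathbf E}\def\F{\mathbf F}\def\G{\mathbf G}\def\I{\mathbf I}
\def\J{\mathbf J}\def\bL{\mathbf L}\def\bP{\mathbf P}\def\R{\mathbf R}
\def\U{\mathbf U}\def\W{\mathbf W}\def\X{\mathbf X}\def\Y{\mathbf Y}
\def\Z{\mathbf Z}\def\hS{\hat{\mathbf S}}
\def\Om{\bm\Omega}\def\La{\bm\Lambda}\def\Ps{\bm\Psi}\def\Si{\bm\Sigma}
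\def\ps{\bm\psi}\def\x{\bm x}\def\y{\bm y}\def\bv{\bm v}
\def\eps{\varepsilon}
\def\norm#1{\|#1\|}

\title{\bf A broken-stick law for sample correlation eigenvalues on birth--death phylogenies below the Kesten--Stigum threshold\\ -- application to component retention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The broken-stick rule compares the eigenvalues $\lambda_k$ of a sample correlation matrix with the mean lengths $b_k=\sum_{n=k}^N1/n$ of the pieces of a randomly broken stick. We show that common ancestry of the samples produces such a spectrum. Let $N$ variables be observed on $T$ samples, with $N/T\to c>0$. The samples are the leaves of a coalescent point process, such as a Yule or birth--death tree, growing at rate $1$. The data follow a rank-$r$ factor model whose noise variables evolve independently along the tree, as a finite reversible Markov chain or an Ornstein--Uhlenbeck process. Let $a$ be the rate at which the correlation of two leaves decays with the age of their common ancestor, and let $u>0$ be $c$ times the mean share of noise in the variances. If $a>1$, then for an explicit constant $\kappa$: (1) $\lambda_k\sim(u/\kappa)b_k$ in probability for $r<k=o(N)$; (2) without factors, the largest eigenvalues, shifted and scaled, have the same joint limit law as the longest pieces of the stick; (3) the rule is consistent for $r$ if $u<\kappa$ and the factor strengths exceed $\log N$ by a constant factor, and it retains a positive fraction of all components if $u>\kappa$. If $a<1$, the large noise eigenvalues have order $(N/k)^{1-a}$ and the rule always retains a positive fraction.
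\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis is often carried out on the sample correlation matrix $\C$, and one must then decide which eigenvalues of $\C$ are too large to be noise. We study this question when the dimension $N$ and the sample size $T$ diverge with $N/T\to c\in(0,\infty)$.

For independent samples, the noise spectrum is well understood. If the entries are i.i.d.\ with finite fourth moment, the largest eigenvalue of $\C$ tends to $(1+\sqrt c)^2$ \cite{Jiang}. Under stronger assumptions its fluctuation follows the Tracy--Widom law \cite{BPZ,PY}. El Karoui \cite{EK} reduced the spectrum of $\C$ to that of a sample covariance matrix when the population correlation matrix is bounded. Akama and Tian \cite{AT} obtained such a reduction for factor models, where it is unbounded.

One retention rule in common use fits none of these results. The \emph{broken-stick (BS) rule} \cite{Frontier,Jackson} breaks $[0,N]$ at $N-1$ independent uniform points and uses the mean length
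\[
 b_k=\sum_{n=k}^N\frac1n=\log\frac Nk+O(1)
\]
of the $k$th longest piece as the noise level for the $k$th eigenvalue. Akama and Tian proved the rule consistent for certain factor models with independent samples. In their rank-recovery theorem the noise eigenvalues are bounded, so the shape of $(b_k)$ plays no role. They remarked that the link between the stick and the spectrum is unclear, and asked for a limit theory of the ordered eigenvalues with which to analyze the rule.

They also applied the rule to an alignment of viral protein sequences \cite{Quadeer}. The samples in such data are not independent: they are the leaves of a phylogeny. Phylogeny is known to affect the largest eigenvalues strongly \cite{QC,Dietler}. Qin and Colwell \cite{QC} predicted a power-law tail from a random matrix analysis of regularly branching trees, and observed it in protein families. A critical mutation rate for correlations on a tree appears in \cite{BL}; it is the threshold of Kesten and Stigum \cite{KS}. The spectrum of a tree covariance matrix is explicit for suitably balanced trees \cite{GL}. We know of no limit theorem for the ordered eigenvalues of $\C$ on a random birth--death tree.

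We therefore take the factor model of \cite{AT} and let each noise variable evolve along a tree, as a finite reversible Markov chain or an Ornstein--Uhlenbeck process. Our basic tool is Theorem~\ref{thm:tree}. On any tree with contemporaneous leaves whose covariance matrix has norm at most $T^{1-\delta}$, it compares the noise eigenvalues of $\C$ with the eigenvalues of that matrix, up to a small relative error and a bounded additive one.

Our main results concern birth--death trees, in the form of coalescent point processes. Suppose that correlations decay faster than the tree grows, which is the regime below the Kesten--Stigum threshold. Then the large noise eigenvalues of $\C$ are asymptotically an explicit multiple of $b_k$ (Theorem~\ref{thm:profile}). When there are no factors, the largest eigenvalues even fluctuate jointly like the longest pieces of the random stick (Theorem~\ref{thm:law}). This is an effect of the randomness of the tree: on a regular tree in the same regime, the tree covariance matrix is bounded. Above the threshold we prove, up to constant factors, a power law of the type predicted in \cite{QC}. The nearest result to Theorem~\ref{thm:law} known to us is the Gumbel limit in \cite{DXYZ} for independent samples with unbounded random weights. There the tail of the weights is an assumption. Here all samples have the same variance, and the exponential tail has to be derived from the tree.

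As an application, we find a sharp phase transition for the BS rule (Theorem~\ref{thm:BS}). On a Yule tree with $c\le1$ and strong enough factors, the rule is consistent throughout the regime below the Kesten--Stigum threshold and inconsistent throughout the regime above it.

Section~\ref{sec:model} defines the model and states the theorems. Section~\ref{sec:align} draws consequences for sequence alignments, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}, and the standard results they use are in Appendix~\ref{sec:lemmas}.

\section{Models and theoretical results}\label{sec:model}

We write $\lambda_k(\A)$ and $s_k(\A)$ for the $k$th largest eigenvalue and singular value, with the value $0$ when $k$ exceeds the order of $\A$. The Euclidean and spectral norms are $\norm\cdot$, the Schatten norms are $\norm\cdot_p$, and $\preceq$ is the positive semidefinite order.

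\begin{definition}[Character]\label{def:char}
A \emph{character} is a stationary continuous-time Markov process, with law $\pi$ and semigroup $(P_\tau)$, together with a real function $g$ of the state. It is of one of two kinds.
\begin{enumerate}
\item[(a)] The state space is finite, $\pi$ is positive and reversible, and $g$ has mean $0$ and variance $1$ under $\pi$ conditioned on any communicating class.
\item[(b)] The process is a centered Ornstein--Uhlenbeck process of unit variance, and $g$ is the identity.
\end{enumerate}
\end{definition}

The character does not depend on $N$ or $T$. By the spectral theorem,
\[
 \rho(\tau):=\norm{P_\tau g}_{L^2(\pi)}^2=\sum_j\alpha_je^{-a_j\tau}
\]
is a finite sum with $\alpha_j,a_j>0$ and $\rho(0)=1$. We call $a:=\min_ja_j$ the \emph{decay rate}.

A \emph{tree} is rooted and has leaves $1,\dots,T$, all of age $0$. Let $\tau_{st}$ be the age of the most recent common ancestor of $s$ and $t$. Draw the state of the root from $\pi$, and run the process down the branches, independently after each split. Let $\psi_t$ be the value of $g$ at leaf $t$. Given the tree, $\ps=(\psi_t)_{t\le T}$ is centered, with covariance matrix
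\[
 \Om=[\rho(\tau_{st})]_{s,t\le T}.
\]

\begin{definition}[Phylogenetic factor model]\label{def:model}
A \emph{phylogenetic factor model} is an $N\times T$ matrix
\[
 \X=\mathbf M+\bL\F+\La\Ps
\]
with the following properties.
\begin{enumerate}
\item The matrices $\mathbf M$, $\bL\in\mathbb R^{N\times K}$ and $\La=\diag(\sigma_1,\dots,\sigma_N)$ are deterministic, and $\mathbf M$ has equal columns. Both $K$ and $r=\rank\bL$ are fixed.
\item Given a possibly random tree, the rows $\ps^1,\dots,\ps^N$ of $\Ps$ are independent copies of $\ps$.
\item The entries of $\F$ are i.i.d., with a fixed law of mean $0$ and variance $1$. They are independent of the tree and $\Ps$.
\item The rows $\bm\ell^i$ of $\bL$ satisfy $\norm{\bm\ell^i}^2+\sigma_i^2=1$, and $u_N:=T^{-1}\sum_i\sigma_i^2\to u>0$.
\end{enumerate}
The case $\bL=\mathbf 0$, $\La=\I$ is the \emph{null model}.
\end{definition}

We always have $u\le c$, and $u=c$ in the null model. Put
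\[
 \J=\I-T^{-1}\mathbf 1\mathbf 1^\top,\qquad \X_\circ=T^{-1/2}\X\J,\qquad \D=\diag(\X_\circ\X_\circ^\top).
\]
The sample correlation matrix and the BS rule are
\[
 \C=\D^{-1/2}\X_\circ\X_\circ^\top\D^{-1/2},\qquad
 \BS(\C)=\min\{k:\lambda_k(\C)\le b_k\}-1 .
\]
Since $\C$ ignores the location and scale of each row, the normalization in item~4 costs nothing. In all our theorems $\D$ is invertible with probability tending to $1$; otherwise we set $\C=\I$.

Our first theorem needs only the following assumption on the tree.
\begin{enumerate}
\item[\bf A1] There is $\delta\in(0,1)$ such that $\Prob(\lambda_1(\Om)\le T^{1-\delta})\to1$.
\end{enumerate}
Below, $M_T$ denotes a positive random variable that is bounded in probability and does not depend on $k$. It may depend on $\eps$.

\begin{thm}\label{thm:tree}
Let a phylogenetic factor model satisfy {\bf A1}, and let $\eps\in(0,1)$. Then, for all $k\ge1$,
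\begin{align*}
 \lambda_k(\C)&\ge(1-\eps)\,u\,\lambda_{k+r+1}(\Om)-M_T,&
 \lambda_{k+r}(\C)&\le(1+\eps)\,u\,\lambda_k(\Om)+M_T .
\end{align*}
\end{thm}

The matrix Bernstein inequality would give an additive error of order $\log T$. That is too large for us, since the eigenvalues of main interest are themselves $O(\log T)$.

We now specify the random tree.
\begin{enumerate}
\item[\bf A2] The tree is a \emph{coalescent point process}: $\tau_{st}=\max(H_s,\dots,H_{t-1})$ for $s<t$, where $H,H_1,H_2,\dots$ are i.i.d.\ positive random variables. Their density is positive and $C^2$ on $(0,\infty)$, and $e^\tau\Prob(H>\tau)$ is bounded away from $0$ and $\infty$ for $\tau\ge0$.
\end{enumerate}
The last condition says that the number of lineages grows at rate $1$. The Kesten--Stigum threshold is then $a=1$. For $a>1$, define
\begin{equation}\label{eq:kappa}
 \kappa:=\min_{\tau>0}\frac{-\log\Prob(H\le\tau)}{\rho(\tau)}\in(0,\infty).
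\end{equation}
The minimum exists because the ratio diverges at $0$ and at $\infty$. To see its meaning, note that $n$ consecutive leaves have a common ancestor younger than $\tau$ with probability $\Prob(H\le\tau)^{n-1}$. In that case $\Om$ has an eigenvalue of at least $n\rho(\tau)$. With the best choice of $\tau$, an eigenvalue $x$ arises in this way with probability about $e^{-\kappa x}$.

\begin{thm}\label{thm:profile}
Let a phylogenetic factor model satisfy {\bf A2}.
\begin{enumerate}
\item If $a>1$, then for every $\eps>0$,
\[
 \Bigl|\lambda_k(\C)-\frac u\kappa\,b_k\Bigr|\le\eps\,b_k+M_T\qquad(r<k\le N).
\]
\item If $a<1$, then
\[
 M_T^{-1}(N/k)^{1-a}-M_T\le\lambda_k(\C)\le M_T\,(N/k)^{1-a}\qquad(r<k\le N).
\]
\end{enumerate}
\end{thm}

In particular, for $a>1$ the ratio $\lambda_k(\C)/b_k$ tends to $u/\kappa$ in probability, uniformly over $r<k\le k_N$, for every sequence $k_N=o(N)$.

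The agreement with the stick extends to the fluctuations. Let $\Delta_1\ge\dots\ge\Delta_N$ be the lengths of the pieces of $[0,N]$, and let $\Gamma_k$ be the partial sums of independent standard exponential variables. It is classical (see \cite{Holst}) that for fixed $m$,
\[
 (\Delta_k-\log N)_{k\le m}\ \Longrightarrow\ (-\log\Gamma_k)_{k\le m}.
\]

\begin{thm}\label{thm:law}
Let the null model satisfy {\bf A2} with $a>1$. There is a deterministic sequence $d_N\sim\log N$ such that, for every fixed $m$,
\[
 \Bigl(\frac\kappa c\,\lambda_k(\C)-d_N\Bigr)_{k\le m}\ \Longrightarrow\ (-\log\Gamma_k)_{k\le m}.
\]
Hence $\lambda_1(\C)$ has Gumbel fluctuations, and the weighted gaps $k\,(\lambda_k(\C)-\lambda_{k+1}(\C))$, $k\le m$, converge jointly to independent exponential variables of mean $c/\kappa$.
\end{thm}

Theorem~\ref{thm:profile} determines the behavior of the BS rule.

\begin{thm}\label{thm:BS}
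Let a phylogenetic factor model satisfy {\bf A2}.
\begin{enumerate}
\item Suppose that $a>1$ and $u<\kappa$. If $r\ge1$, suppose also that
\begin{equation}\label{eq:strength}
 \liminf_{N\to\infty}\frac{\lambda_r(\bL^\top\bL)}{\log N}>1 .
\end{equation}
Then $\Prob(\BS(\C)=r)\to1$.
\item Suppose that $a>1$ and $u>\kappa$, or that $a<1$. Then
\[
 \lim_{\eta\downarrow0}\ \liminf_{N\to\infty}\ \Prob\bigl(\BS(\C)\ge\eta N\bigr)=1 .
\]
\end{enumerate}
\end{thm}

Condition \eqref{eq:strength} is the strength condition of \cite{AT}, written for unit-variance data.

\paragraph{Model example 1: Birth--death trees.}
Let lineages split at rate $\beta\ge1$ and die at rate $\beta-1$, and sample each survivor with probability $p_0>0$. By \cite{LSt}, the sampled tree of stem age $\tau_0$, conditioned to have $T$ leaves, is the coalescent point process with
\[
 \Prob(H>\tau)=\frac1{1+p_0\beta(e^\tau-1)},
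\]
conditioned on $\max_{t<T}H_t\le\tau_0$. The case $\tau_0=\infty$ satisfies {\bf A2}. If $\tau_0\ge\log T-O(1)$, the conditioning event has probability bounded away from $0$. So Theorems~\ref{thm:profile} and~\ref{thm:BS} also hold for these finite ages.

\paragraph{Model example 2: The Yule tree.}
For $\beta=p_0=1$, the variable $H$ is standard exponential. If $a>1$, then $-\log(1-e^{-\tau})>e^{-\tau}>\rho(\tau)$ for all $\tau>0$, so $\kappa>1$. Since $u\le c$, we obtain the following.

\begin{corol}\label{cor:yule}
Consider a phylogenetic factor model on the Yule tree with $c\le1$, and assume \eqref{eq:strength} if $r\ge1$. The BS rule is consistent for $r$ if $a>1$, and inconsistent if $a<1$.
\end{corol}

\section{Broken-stick rule for sequence alignments}\label{sec:align}

An alignment of independently evolving sites is a null model with a character of kind (a). Reducible chains allow finitely many categories of sites, each with its own rates. Any numerical coding of the residues may be used, provided that it is nonconstant in every category.

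A binary site with flip rates $q_{01}$ and $q_{10}$ has $\rho(\tau)=e^{-a\tau}$, where $a=2(q_{01}+q_{10})$. On the Yule tree, \eqref{eq:kappa} becomes
\[
 \kappa=\min_{x>0}\frac{x}{(1-e^{-x})^a},
\]
and the minimum is attained where $e^x=1+ax$. Some rounded values follow.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$a$&1.1&1.5&2&3&5\\\hline
$\kappa$&1.31&1.96&2.46&3.09&3.82\\\hline
\end{tabular}
\end{center}
We note three consequences.
\begin{enumerate}
\item As $a\downarrow1$, we have $\kappa\downarrow1$. So for $c=1$, the thresholds $b_k$ cannot be multiplied by any constant smaller than $1$ without losing consistency for some $a>1$.
\item Under {\bf A2} with $a\ne1$, any fixed threshold, such as $(1+\sqrt c)^2+\eps$, is exceeded by a positive fraction of the eigenvalues. This happens even though the sites are independent.
\item Under the assumptions of Theorem~\ref{thm:law}, the statistic
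\[
 \frac{m\,(\lambda_1(\C)-\lambda_2(\C))}{\sum_{k=2}^{m+1}k\,(\lambda_k(\C)-\lambda_{k+1}(\C))}
\]
converges in law to the $F$ distribution with $2$ and $2m$ degrees of freedom. Its asymptotic critical values depend on neither the tree nor the mutation rates.
\end{enumerate}
The alignment examined in \cite{AT} has $N=475$ and $T=2815$, so its aspect ratio lies in the range of Corollary~\ref{cor:yule}. We have not fitted our model to these data, and our theorems give no error bounds at this size.

\section{Conclusion}\label{sec:concl}

For noise evolving on a birth--death tree below the Kesten--Stigum threshold, the broken stick describes the top of the noise spectrum of $\C$. It gives the first-order profile and, in the absence of factors, the joint law of the extreme eigenvalues. For strong enough factors, the BS rule succeeds or fails according to whether the scale $u/\kappa$ of this stick is smaller or larger than $1$. Above the threshold, the profile is a power law and the rule fails.

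Our limits hold in probability or in law. We have not treated the boundary cases $a=1$ and $u=\kappa$, or the fluctuations in the presence of factors. We have identified the centering $d_N$ only to first order.

\appendix

\section{Proofs of theorems}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line. We treat the $\ps^i$ as column vectors, and put
\[
 \hS=T^{-1}\Ps^\top\La^2\Ps=T^{-1}\sum_{i\le N}\sigma_i^2\,\ps^i(\ps^i)^\top .
\]

\subsection{Proof of Theorem~\ref{thm:tree}}

In this subsection we condition on a tree with $\lambda_1(\Om)\le T^{1-\delta}$. All estimates are uniform over such trees. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(T^{-n})$ for every $n$. All moments of $\norm\ps^2/T$ are bounded. Hence, by the Cauchy--Schwarz inequality, these failures contribute negligibly to the expectation of any quantity bounded by a polynomial in $T$ and $\norm\ps$.

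\begin{lem}\label{lem:quad}
There are $C>0$ and $\gamma\in(0,\delta)$ such that, uniformly over deterministic $\A\succeq0$, w.o.p.
\[
 \ps^\top\A\ps\le C\tr(\A\Om)+T^{1-\gamma}\norm\A,\qquad
 \bigl|\,\norm\ps^2/T-1\bigr|\le T^{-\gamma}.
\]
\end{lem}

\begin{proof}
For kind (b), apply Proposition~\ref{prop:conc}(2) with $x=\log^2T$ to $\Om^{1/2}\A\Om^{1/2}$, whose norm is at most $T^{1-\delta}\norm\A$. The case $\A=\I$ gives the second claim.

For kind (a), put $m=T^{1-\delta/2}$, and call a node \emph{large} if more than $m$ leaves descend from it. A large node of age $\tau$ gives a principal submatrix of $\Om$ of order greater than $m$, with entries at least $\rho(\tau)$. Hence
\begin{equation}\label{eq:large}
 \rho(\tau)\le\lambda_1(\Om)/m\le T^{-\delta/2}.
\end{equation}
The non-large children of the large nodes partition the leaves into clades $I$ with $|I|\le m$. Let $\mathcal G$ be generated by the states of the large nodes. Given $\mathcal G$, the subvectors $\ps_I$ are independent, and the law of each depends only on the state of its large parent.

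Let $\pi_0$ be the smallest mass of $\pi$. Since $\norm{P_\tau g}_\infty^2\le\rho(\tau)/\pi_0$, the vector $\y=\Exp[\ps\mid\mathcal G]$ satisfies $\norm\y^2\le m/\pi_0$ by \eqref{eq:large}. Each state of a parent has probability at least $\pi_0$, so $\Cov(\ps_I\mid\mathcal G)\preceq\pi_0^{-1}\Exp\Cov(\ps_I\mid\mathcal G)$. The matrix $\Cov(\ps\mid\mathcal G)$ is block diagonal, and therefore
\[
 \Cov(\ps\mid\mathcal G)\preceq\pi_0^{-1}\Exp\Cov(\ps\mid\mathcal G)\preceq\pi_0^{-1}\Om .
\]
Thus the conditional median of $\norm{\A^{1/2}(\ps-\y)}$ is at most $(2\tr(\A\Om)/\pi_0)^{1/2}$. We have $\norm{\ps_I}\le C\sqrt m$. By Proposition~\ref{prop:conc}(1), w.o.p.\ this norm exceeds its median by at most $(m\norm\A)^{1/2}\log T$. This proves the first claim for any $\gamma<\delta/2$.

The function $g^2-1$ is centered on each communicating class, so $\norm{P_\tau(g^2-1)}_\infty$ decays exponentially. It is therefore at most $C\rho(\tau)^{\gamma_0}$ for some $\gamma_0>0$. By \eqref{eq:large}, the conditional mean of $\norm\ps^2/T-1$ is $O(T^{-\delta\gamma_0/2})$. Since $\sum_I|I|^2\le mT$, Hoeffding's inequality bounds the deviation from this mean by $T^{-\delta/4}\log T$ w.o.p.
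\end{proof}

The next proof uses the barrier method \cite{BSS,SV}. The inverse-power potential and its treatment by the Lieb--Thirring inequality come from \cite{ALO,LSun}.

\begin{lem}[Key]\label{lem:key}
For all $\eps,\eta\in(0,1)$ there is $z\ge1$ such that, for large $T$, with probability at least $1-\eta$,
\[
 \pm(\hS-u_N\Om)\preceq\eps(u_N+1)\Om+\eps z\I .
\]
\end{lem}

\begin{proof}
Put $\W=(\Om+z\I)^{-1/2}$ and $\Si=\W\Om\W$. Then $\norm\W\le1$, $\Si\preceq\I$ and $\tr\Si\le T/z$. Fix a sign $s=\pm1$. Let $\bv_i=\sigma_i\W\ps^i/\sqrt{\eps T}$, and define
\[
 \B_0=\I,\qquad \B_i=\B_{i-1}+(s+\eps)\Exp\bv_i\bv_i^\top-s\,\bv_i\bv_i^\top .
\]
The claimed inequality with sign $s$ is equivalent to $\B_N\succeq0$.

Fix an integer $p>\max(2,1/\gamma)$, and put $L=8/\eta$. Choose $C_p$ so that $(1-y)^{-p}\le1+py+C_py^2$ for $|y|\le1/2$. Put $\omega=\min\{1/4,\eps/(4C_p)\}$.

Condition on the first $i-1$ rows. Suppose that $\B_{i-1}\succ0$ and that $\G=\B_{i-1}^{-1}$ satisfies $\tr\G^p\le LT$. Let $\Y=\G^{1/2}\bv_i\bv_i^\top\G^{1/2}$, and let $\bar\Y$ be its conditional mean. We have $\norm\G\le(LT)^{1/p}$, so $\norm{\bar\Y}\le\norm\G/(\eps T)=o(1)$. H\"older's inequality gives $\tr(\G\Si)\le(LT)^{1/p}(T/z)^{1-1/p}$. By Lemma~\ref{lem:quad} with $\A=\W\G\W$, w.o.p.
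\[
 \norm\Y=\bv_i^\top\G\bv_i\le\eps^{-1}L^{1/p}\bigl(Cz^{-1+1/p}+T^{-\gamma+1/p}\bigr)\le\omega ,
\]
provided that $z$ and then $T$ are large. Call step $i$ \emph{good} if $\norm\Y\le\omega$.

We have $\B_i=\G^{-1/2}(\I-\Z)\G^{-1/2}$, where $\Z=s\Y-(s+\eps)\bar\Y$. At a good step, $\norm\Z\le1/2$, so $\B_i\succ0$. Also,
\[
 \Z^2\preceq2\Y^2+8\bar\Y^2\preceq2\omega\Y+8\norm{\bar\Y}\bar\Y .
\]
Proposition~\ref{prop:matrix}(3) now yields
\[
 \tr\B_i^{-p}\le\tr\bigl(\G^p(\I-\Z)^{-p}\bigr)\le\tr\G^p+R,
\]
where
\[
 R=\tr\Bigl(\G^p\bigl(p\Z+2C_p\omega\Y+8C_p\norm{\bar\Y}\bar\Y\bigr)\Bigr).
\]
The conditional mean of $R$ is $(-p\eps+2C_p\omega+o(1))\tr(\G^p\bar\Y)\le0$. The step is good w.o.p., so the conditional mean of $R\,\mathbf 1_{\rm good}$ is at most $1/N$.

Let $\Phi_i=\tr\B_i^{-p}$ until one of two things happens. If a step is not good, set $\Phi=0$ from that step on. If $\Phi$ exceeds $LT$, freeze it. We have shown that $\Exp\Phi_N\le T+1$. Hence freezing has probability at most $2/L$, and the first alternative has probability $o(1)$. If neither occurs, then $\B_N\succ0$. The total failure probability for both signs is at most $4/L+o(1)<\eta$.
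\end{proof}

We pass from covariances to correlations by a multiplicative perturbation, as in \cite{AT}.

\begin{lem}\label{lem:diag}
We have $\norm{\D-\I}=o_P(1)$. In the null model, $\norm{\D-\I}=O_P(T^{-\gamma})$.
\end{lem}

\begin{proof}
The $i$th diagonal entry of $\D$ is
\[
 \bm\ell^i\,\frac{\F\J\F^\top}T(\bm\ell^i)^\top+2\sigma_i\,\bm\ell^i\,\frac{\F\J\ps^i}T
 +\sigma_i^2\Bigl(\frac{\norm{\ps^i}^2}T-\Bigl(\frac{\mathbf 1^\top\ps^i}T\Bigr)^2\Bigr).
\]
By the law of large numbers, $\F\J\F^\top/T\to\I_K$. If $\bm f$ is independent of $\Ps$ and $\norm{\bm f}^2\le2T$, then Lemma~\ref{lem:quad} with $\A=\bm f\bm f^\top/T^2$ gives $\max_i(\bm f^\top\ps^i/T)^2\le CT^{-\gamma}$ w.o.p. Apply this to $\mathbf 1$ and to the rows of $\F\J$, and use the second claim of Lemma~\ref{lem:quad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Lemma~\ref{lem:diag} and Proposition~\ref{prop:matrix}(1), $\lambda_k(\C)=(1+o_P(1))s_k(\X_\circ)^2$ uniformly in $k$. The matrix $\X_\circ$ differs from $T^{-1/2}\La\Ps\J$ by a matrix of rank at most $r$, and $\J$ is a projection of corank $1$. Hence
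\[
 s_k(\X_\circ)^2\ge\lambda_{k+r+1}(\hS),\qquad s_{k+r}(\X_\circ)^2\le\lambda_k(\hS).
\]
Apply Lemma~\ref{lem:key} with a smaller $\eps$, and use $u_N\to u>0$. Since $\eta$ is arbitrary, the additive error is bounded in probability.
\end{proof}

\subsection{The spectrum of the tree covariance matrix}

Assume {\bf A2}. The variables $V_t=\rho(H_t)$ are i.i.d., with a positive $C^2$ density $f$ on $(0,1)$. We have $\Omega_{st}=\min(V_s,\dots,V_{t-1})$ for $s<t$, and we use this formula for all positive integers. Put
\[
 q(v)=\Prob(V_1<v)\asymp v^{1/a},\qquad \theta(v)=-\log(1-q(v)).
\]
If $a>1$, then $\kappa=\min_v\theta(v)/v$. We fix a minimizer $v_*\in(0,1)$.

Cut the positive integers between $t$ and $t+1$ whenever $V_t<v$, and call the resulting intervals \emph{$v$-runs}. Their lengths are i.i.d., and exceed an integer $n$ with probability $e^{-n\theta(v)}$. In particular, a length has $L^m$ norm at most $2m/q(v)$ for $m\ge1$. Let $\U_v$ be the $T\times T$ matrix whose $(s,t)$ entry is $1$ if $s$ and $t$ lie in the same $v$-run, and $0$ otherwise. Then $\U_v\succeq0$, its nonzero eigenvalues are the lengths of the runs within $[1,T]$, and
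\begin{equation}\label{eq:layer}
 \Om=\int_0^1\U_v\,dv .
\end{equation}

Suppose now that $a>1$, and fix a small $w\in(0,v_*/2)$. Call the $w$-runs $I_1,I_2,\dots$ \emph{blocks}. The matrices $\Om_j=[\Omega_{st}]_{s,t\in I_j}$ are i.i.d. Put
\[
 Z_j=\lambda_1(\Om_j),\qquad Z_j'=\lambda_2(\Om_j),\qquad \xi_j=\sum_{t\notin I_j}\Omega_{st}\quad(s\in I_j).
\]
The last sum does not depend on $s$, because the values $V_t$ inside a block exceed those at its ends.

\begin{lem}\label{lem:blocks}
The variable $\xi_j$ is independent of $\Om_j$, and $\sup_j\Exp e^{2\kappa\xi_j}\to1$ as $w\downarrow0$. For every $n$,
\begin{equation}\label{eq:sandwich}
 \bigoplus_{j\le n}(\Om_j-\xi_j\I)\preceq[\Omega_{st}]_{s,t\in I_1\cup\dots\cup I_n}\preceq\bigoplus_{j\le n}(\Om_j+\xi_j\I).
\end{equation}
\end{lem}

\begin{proof}
The matrices $\Om_1,\Om_2,\dots$ and the values $V_t$ at the successive cuts are all independent. We have $\xi_j=\int_0^wN_j(v)\,dv$, where $N_j(v)$ counts the integers outside $I_j$ in the $v$-run containing $I_j$. This count depends only on the values at the cuts and on the lengths of the other blocks. Independence follows.

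The part of $N_j(v)$ to the right of $I_j$ is at most the length of a $v$-run started just after $I_j$. Reading the earlier blocks backwards shows that the part to the left is stochastically no larger. By Minkowski's inequality,
\[
 \norm{\xi_j}_{L^m}\le4m\int_0^w\frac{dv}{q(v)}\qquad(m\ge1).
\]
The integral tends to $0$ with $w$, since $a>1$. Expanding the exponential gives the second claim. Finally, \eqref{eq:sandwich} follows by applying $2|y_sy_t|\le y_s^2+y_t^2$ to the off-block terms of the quadratic form.
\end{proof}

From now on, $w$ is so small that $\sup_j\Exp e^{2\kappa\xi_j}\le2$ and $\theta(w)\ge16\kappa w$. Constants may depend on $w$. In the next two lemmas we write $Z=Z_1$, $Z'=Z_1'$, $n=|I_1|$ and $Q(x)=\Prob(Z>x)$. With $M=2\kappa/\theta(w)$, we have
\begin{equation}\label{eq:size}
 \Prob(n>Mx)\le Ce^{-2\kappa x},\qquad 2wM\le1/4 .
\end{equation}

\begin{lem}\label{lem:tail}
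As $x\to\infty$, we have $Q(x)=e^{-\kappa x+o(x)}$ and $\Prob(Z'>x)\le e^{-2\kappa x+o(x)}$.
\end{lem}

\begin{proof}
If the first $v_*$-run is longer than $x/v_*$, then $Z>x$. Hence $Q(x)\ge e^{-\kappa x}$. Since $Z'\le Z$, it remains to show that
\begin{equation}\label{eq:sum}
 \Prob(Z+Z'>x)\le e^{-\kappa x+o(x)}.
\end{equation}
By \eqref{eq:size} and interlacing, we may replace $Z+Z'$ by $\lambda_1(\Om)+\lambda_2(\Om)$ with $T=\lfloor Mx\rfloor$.

Fix $\eta\in(0,1/2)$, and put $l=\lceil\eta^2x\rceil$. Divide $[1,T]$ into cells of $l$ consecutive integers, discarding the remainder. There are at most $M/\eta^2$ cells. For a cell $I$, let $m_I$ be the minimum of its $l-1$ interior values $V_t$. Then $I$ lies in one $v$-run exactly when $v\le m_I$.

In \eqref{eq:layer}, the runs shorter than $l/\eta$ contribute a matrix of norm at most $l/\eta$. In each other run, the cells contained in it cover at least a fraction $1-2\eta$. So these runs contribute a positive semidefinite matrix of trace at most $(1-2\eta)^{-1}l\sum_Im_I$. Consequently,
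\[
 \lambda_1(\Om)+\lambda_2(\Om)\le\frac{2l}\eta+\frac l{1-2\eta}\sum_Im_I .
\]
The $m_I$ are independent. Since $\theta(v)\ge\kappa v$, we have $\Prob((l-1)m_I\ge y)\le e^{-\kappa y}$. Thus $(l-1)\sum_Im_I$ is dominated by a gamma variable of bounded shape and rate $\kappa$. The probability in \eqref{eq:sum} is therefore at most $e^{-\kappa(1-2\eta)^2x+o(x)}$. Let $\eta\downarrow0$.
\end{proof}

A Gumbel limit requires the ratio $Q(x+y)/Q(x)$, which Lemma~\ref{lem:tail} does not control. We obtain it by deforming the ages of the nodes and integrating by parts. This leads to Stein's equation for the exponential law (see \cite{CFR}).

\begin{lem}\label{lem:ratio}
As $x\to\infty$, we have $Q(x+y)/Q(x)\to e^{-\kappa y}$ for every $y\in\mathbb R$. Moreover,
\begin{equation}\label{eq:potter}
 Q(x-y)\le(1+o(1))\,e^{2\kappa y}Q(x)\quad\text{uniformly in }y\ge0 .
\end{equation}
\end{lem}

\begin{proof}
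\emph{Step 1: a deformation.} The block is a point $(V_1,\dots,V_{n-1})$ of the disjoint union of the cubes $(w,1)^{n-1}$, $n\ge1$. Its density is $q(w)\prod_{t<n}f(V_t)$. Choose $w'\in(2w,1)$ with $\theta(w')\ge8\kappa$. Let $h:(w,1)\to[0,1]$ be smooth and compactly supported, with $h=1$ on $[2w,w']$. Let $\varphi_\eps$ be the flow of $\dot v=h(v)$, applied to every coordinate. A dot will denote the derivative along this flow.

The function $(hf)'/f$ is $C^1$ and compactly supported. Put
\[
 S=\sum_{t<n}\frac{(hf)'}f(V_t),
\]
so that $|S|+|\dot S|\le Cn$. A change of variables gives, for every bounded measurable $G$,
\begin{equation}\label{eq:cov}
 \Exp G=\Exp\Bigl[(G\circ\varphi_\eps)\exp\Bigl(\int_0^\eps S\circ\varphi_t\,dt\Bigr)\Bigr].
\end{equation}

Because $\varphi_\eps$ is increasing, it replaces each off-diagonal entry $\Omega_{st}$ by $\varphi_\eps(\Omega_{st})$. By Perron's theorem, $Z$ is a simple eigenvalue with a positive unit eigenvector $\y$. Since $\sum_{s,t}y_sy_t\le n$, first-order perturbation theory and the Rayleigh quotient at $\y$ give
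\begin{equation}\label{eq:Zdot}
 \dot Z=\sum_{s\ne t}y_sy_t\,h(\Omega_{st})\in[0,n],\qquad Z\circ\varphi_\eps\ge Z+\eps\dot Z-C\eps^2n .
\end{equation}

Let $\mathcal E$ be the event that $Z>x$, that $n\le Mx$, and that no $w'$-run in the block is longer than $x/4$. The last two conditions fail with probability at most $Cxe^{-2\kappa x}=o(Q(x))$. So $\Prob(\mathcal E\mid Z>x)\to1$. Split $Z=\sum_{s,t}y_sy_t\Omega_{st}$ according to whether $\Omega_{st}$ is below $2w$, in $[2w,w')$, or at least $w'$. On $\mathcal E$ this gives $x<2wn+\dot Z+x/4$. By \eqref{eq:size},
\begin{equation}\label{eq:speed}
 x/2\le\dot Z\le Mx\quad\text{on }\mathcal E .
\end{equation}

\emph{Step 2: the density and the eigenvalue change in proportion.} We claim that, for every $\eta>0$,
\begin{equation}\label{eq:balance}
 \Prob\bigl(|S+\kappa\dot Z|>\eta x\bigm|Z>x\bigr)\to0 .
\end{equation}
Cover $\mathcal E\cap\{|S+\kappa\dot Z|>\eta x\}$ by a bounded number of subevents $\mathcal A$. On each of them, $S+\kappa\dot Z$ has a fixed sign and $\kappa|\dot Z/x-d|\le\eta/4$, where $d$ belongs to a fixed finite grid in $[0,M]$. Take a small fixed $\eps$ of that sign. On $\mathcal A$ we have
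\begin{align*}
 \int_0^\eps S\circ\varphi_t\,dt&\ge x\bigl(\tfrac34|\eps|\eta-\kappa\eps d-C\eps^2\bigr),\\
 \kappa\,Z\circ\varphi_\eps&>x\bigl(\kappa+\kappa\eps d-\tfrac14|\eps|\eta-C\eps^2\bigr).
\end{align*}
The first inequality and \eqref{eq:cov} bound $\Prob(\varphi_\eps(\mathcal A))$ from below in terms of $\Prob(\mathcal A)$. The second inequality and Lemma~\ref{lem:tail} bound it from above. The terms $\kappa\eps d$ cancel, and we obtain
\[
 \Prob(\mathcal A)\le\exp\Bigl(-\kappa x-x\bigl(\tfrac12|\eps|\eta-C\eps^2\bigr)+o(x)\Bigr).
\]
For small $|\eps|$ this is $o(Q(x))$, which proves \eqref{eq:balance}.

\emph{Step 3: integration by parts.} Let $\omega$ be bounded and continuous, and let $\bar\omega$ be its mean under the exponential law of rate $\kappa$. Put
\[
 \chi(y)=e^{\kappa y}\int_y^\infty(\omega(t)-\bar\omega)e^{-\kappa t}\,dt\quad(y>0),
\]
and set $\chi=\chi'=0$ on $(-\infty,0]$. Then $\chi$ is bounded and Lipschitz, and $\kappa\chi-\chi'=\omega-\bar\omega$ on $(0,\infty)$. Let $\iota$ be a bounded $C^1$ function with bounded derivative such that $\iota(t)=1/t$ for $t\le-\kappa/4$. Take
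\[
 G=x^{-1}\,\mathbf 1_{\{n\le Mx\}}\,\chi(Z-x)\,\iota(S/x).
\]
Differentiating \eqref{eq:cov} at $\eps=0$ gives $\Exp[\dot G+SG]=0$. To handle the corner of $\chi$ at $0$, first use the $C^1$ functions $\int_0^y\chi'(t)\min(1,jt)\,dt$, and then let $j\to\infty$. With $\chi$ and $\chi'$ evaluated at $Z-x$, the identity reads
\[
 \Exp\Bigl[\mathbf 1_{\{n\le Mx\}}\Bigl(\chi'\,\frac{\dot Z}x\,\iota\Bigl(\frac Sx\Bigr)
 +\chi\,\frac Sx\,\iota\Bigl(\frac Sx\Bigr)+\chi\,\frac{\dot S}{x^2}\,\iota'\Bigl(\frac Sx\Bigr)\Bigr)\Bigm|Z>x\Bigr]=0 .
\]
The integrand is bounded uniformly in $x$, and its last term is $O(1/x)$. By \eqref{eq:speed} and \eqref{eq:balance}, we have $S/x\le-\kappa/4$ with conditional probability tending to $1$, and $\dot Z/S\to-1/\kappa$ in conditional probability. Hence $\Exp[\kappa\chi-\chi'\mid Z>x]\to0$. In other words,
\[
 \Exp[\omega(Z-x)\mid Z>x]\to\bar\omega .
\]
So, given $Z>x$, the excess $Z-x$ converges in law to the exponential law of rate $\kappa$. This is the first claim for $y\ge0$, and the case $y<0$ follows by shifting $x$.

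For $y\le2x/3$, \eqref{eq:potter} follows from Proposition~\ref{prop:potter}. For $y>2x/3$, its right side exceeds $1$ by Lemma~\ref{lem:tail}.
\end{proof}

\begin{prop}\label{prop:sub}
Assume {\bf A2} with $a>1$.
\begin{enumerate}
\item If $0<s<\kappa<s'$, then $\tr e^{s\Om}=O_P(T)$, and
\[
 \frac1{s'}\log\frac Tk-M_T\le\lambda_k(\Om)\le\frac1s\log\frac Tk+M_T\qquad(1\le k\le T).
\]
\item There is a deterministic $x_T\sim\kappa^{-1}\log T$ such that, for every fixed $m$,
\[
 \bigl(\kappa(\lambda_k(\J\Om\J)-x_T)\bigr)_{k\le m}\Longrightarrow(-\log\Gamma_k)_{k\le m}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The number $n_T$ of blocks contained in $[1,T]$ is binomial with parameters $T$ and $q(w)$. The first $n_T+1$ blocks cover $[1,T]$.

(1) By \eqref{eq:sandwich} and interlacing,
\[
 \tr e^{s\Om}\le\sum_{j\le T+1}|I_j|\,e^{sZ_j}e^{s\xi_j}.
\]
Each term has bounded mean, by Lemmas~\ref{lem:blocks} and~\ref{lem:tail} and H\"older's inequality. This proves the trace bound. The upper bound follows from $ke^{s\lambda_k(\Om)}\le\tr e^{s\Om}$.

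For the lower bound, choose $w$ so that $\theta(v_*)/(v_*-w)\le s'$. The matrix $\int_w^{v_*}\U_v\,dv\preceq\Om$ is block diagonal. For $j\le n_T$, its $j$th block has an eigenvalue of at least $(v_*-w)l_j$, where $l_j$ is the length of the first $v_*$-run in $I_j$. The variables $(v_*-w)l_j$, $j\ge1$, are i.i.d.\ and dominate the exponential law of rate $s'$. With probability tending to $1$, we have $n_T\ge n:=\lfloor q(w)T/2\rfloor$. The decreasing order statistics of $n$ standard exponential variables have the joint law of $(\log(\Gamma_{n+1}/\Gamma_k))_{k\le n}$, and $\sup_k\Gamma_k/k<\infty$ almost surely. This gives the lower bound for $k\le n$. For $k>n$ it holds because $\log(T/k)$ is bounded.

(2) By Lemmas~\ref{lem:tail} and~\ref{lem:ratio}, there is $x_T(w)\sim\kappa^{-1}\log T$ with $Tq(w)Q(x_T(w))\to1$. For $y\in\mathbb R$, put $x=x_T(w)+y/\kappa$ and
\[
 \nu(y)=\#\{j\le n_T:Z_j>x\}.
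\]
Then $Tq(w)Q(x)\to e^{-y}$. With probability tending to $1$, both $n_T$ and $n_T+1$ lie within $T^{2/3}$ of $q(w)T$, and no index in that range has $Z_j>x$. The $Z_j$ are i.i.d. Hence $\nu(y)$ converges in law to $\#\{k:-\log\Gamma_k>y\}$, jointly for finitely many $y$.

Call an index $j\le2q(w)T$ \emph{bad} if
\[
 x-\xi_j<Z_j\le x+T^{-1/4}+\xi_j\qquad\text{or}\qquad Z_j'+\xi_j>x .
\]
The second event has probability $O(e^{-3\kappa x/2})=o(1/T)$, by Lemmas~\ref{lem:blocks} and~\ref{lem:tail}. For the first, condition on $\xi_j$, and apply \eqref{eq:potter} at $x$ and at $x+T^{-1/4}+\xi_j$. The expected number of bad indices is then at most
\begin{equation}\label{eq:bad}
 2e^{-y}\sup_j\Exp\bigl(e^{2\kappa\xi_j}-e^{-2\kappa\xi_j}\bigr)+o(1).
\end{equation}

Suppose that no index is bad. The following statements hold outside an event of probability $o(1)$. By \eqref{eq:sandwich}, at most $\nu(y)$ eigenvalues of $\Om$ exceed $x$, and the same is true of $\J\Om\J$. Conversely, the top eigenvectors of the $\nu(y)$ counted blocks span a space whose unit vectors $\y$ satisfy $\y^\top\Om\y>x+T^{-1/4}$. These blocks have total length $O_P(\log T)$. So $\norm{\y-\J\y}=O_P(\sqrt{\log T/T})$ uniformly over such $\y$. As $\norm\Om=O_P(\log T)$, we get $\y^\top\J\Om\J\y>x$. Thus exactly $\nu(y)$ eigenvalues of $\J\Om\J$ exceed $x$.

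The main term of \eqref{eq:bad} tends to $0$ with $w$, by Lemma~\ref{lem:blocks}. By a diagonal argument, we can let $w=w_T\downarrow0$ so slowly that $x_T:=x_T(w_T)\sim\kappa^{-1}\log T$ and the eigenvalue counts converge jointly for all rational $y$. This is the assertion.
\end{proof}

\begin{prop}\label{prop:super}
Assume {\bf A2} with $a<1$. Then
\[
 M_T^{-1}(T/k)^{1-a}-M_T\le\lambda_k(\Om)\le M_T(T/k)^{1-a}\qquad(1\le k\le T).
\]
\end{prop}

\begin{proof}
For $0\le j\le j_T:=\lceil\log_2T\rceil$, put $v_j=2^{-aj}$ and $T_j=2^{-j}T$. Then $q(v_j)\asymp2^{-j}$ and $\sum_j1/T_j\le4$. Let $M$ be a large constant.

\emph{Upper bound.} Fix an integer $p>1/(1-a)$. Apply Chebyshev's inequality to the number of $v_j$-runs meeting $[1,T]$, and to the sum of the $p$th powers of the first $\lfloor MT_j\rfloor$ run lengths. With probability at least $1-C/(MT_j)$,
\[
 \rank\U_{v_j}\le MT_j,\qquad \norm{\U_{v_j}}_p^p\le CMT_j2^{jp}.
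\]
So these bounds hold for all $j$ with probability at least $1-C/M$. The runs are refined as $v$ increases, so $\norm{\U_v}_p$ decreases. Therefore
\[
 \Bigl\|\int_{v_j}^1\U_v\,dv\Bigr\|_p\le\sum_{i=1}^jv_{i-1}\norm{\U_{v_i}}_p
 \le C_MT^{1/p}\sum_{i=1}^j2^{i(1-a-1/p)}\le C_M'T_j^{1/p}2^{j(1-a)}.
\]
The range of $\int_0^{v_j}\U_v\,dv$ lies in that of $\U_{v_j}$, so its rank is at most $MT_j$. It follows that $\lambda_k(\Om)\le C_M'2^{j(1-a)}$ whenever $k\ge(M+1)T_j$. Taking the smallest such $j$ gives the upper bound for $k\ge M+1$. For smaller $k$, use $j=j_T$ together with $\norm{\int_0^{v_j}\U_v\,dv}\le v_jT\le T^{1-a}$.

\emph{Lower bound.} For $j\ge1$, divide $V_1,\dots,V_{T-1}$ into stretches of $2^{j+1}$ values. Call a stretch \emph{good} if its first $2^j$ values are at least $v_j$ and one of the others is below $v_j/2$. This has probability at least some $c_0>0$ independent of $j$. The first halves of distinct good stretches lie in distinct $(v_j/2)$-runs. So each good stretch gives its own eigenvalue of at least $2^jv_j/2=2^{j(1-a)}/2$ to the matrix $\int_{v_j/2}^{v_j}\U_v\,dv\preceq\Om$.

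By Chebyshev's inequality, with probability at least $1-C/M$, there are at least $c_0T_j/8$ good stretches for every $j\ge1$ with $T_j\ge M$. For $k\le c_0T/16$, take the largest $j$ with $T_j\ge\max(M,8k/c_0)$. This gives $\lambda_k(\Om)\ge c_M(T/k)^{1-a}$. For larger $k$, the ratio $T/k$ is bounded and there is nothing to prove.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:profile}, \ref{thm:law} and~\ref{thm:BS}}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
By Propositions~\ref{prop:sub} and~\ref{prop:super}, assumption {\bf A1} holds. Insert their bounds into Theorem~\ref{thm:tree}, with $s$ and $s'$ close to $\kappa$ in the first case. Replacing $T$ by $N$, or shifting $k$ by at most $r+1$, changes $T/k$ by a bounded factor. Finally, $|b_k-\log(N/k)|\le1$.
\end{proof}

Theorem~\ref{thm:law} requires a finer comparison than Theorem~\ref{thm:tree}.

\begin{prop}\label{prop:shift}
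Under the assumptions of Theorem~\ref{thm:law}, for every fixed $k$,
\[
 \lambda_k(\C)=\frac NT\,\lambda_k(\J\Om\J)+1+o_P(1).
\]
\end{prop}

\begin{proof}
Put
\[
 \x_i=\J\ps^i,\qquad \A=\frac NT\J\Om\J,\qquad \E=\J\hS\J-\A,\qquad l=\frac c\kappa\log T .
\]
By Proposition~\ref{prop:sub}, $\lambda_j(\A)/l\to1$ in probability for each fixed $j$, and $\tr\Om^2=O_P(T)$. Assumption {\bf A1} holds with $\delta=1/2$; let $\gamma$ be given by Lemma~\ref{lem:quad}. Lemma~\ref{lem:key} shows that $\norm\E=o_P(l)$. So $\lambda:=\lambda_k(\A+\E)$ equals $l(1+o_P(1))$. By Lemma~\ref{lem:diag}, $\lambda_k(\C)=\lambda+o_P(1)$.

Fix $\eta\in(0,\gamma/8)$. Let $\bP$ be the spectral projection of $\A$ for the eigenvalues above $(1-\eta)l$. Let $\B$ equal $(l\I-\A)^{-1}$ on the range of $\I-\bP$, and $0$ on the range of $\bP$. By Proposition~\ref{prop:sub}(1), with probability tending to $1$,
\[
 k\le\rank\bP\le T^{2\eta},\qquad \norm\Om\le T^\eta,\qquad \norm\B\le1 .
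\]
The expectations below are conditional on such a tree. We have $\Exp\norm{\bP\x_i}^2\le T^{3\eta}$. By Lemma~\ref{lem:quad}, $\norm{\bP\x_i}^2\le2T^{1-\gamma}$ and $\norm{\x_i}^2\le2T$ w.o.p. Therefore
\begin{equation}\label{eq:PEP}
 \Exp\norm{\bP\E\bP}_2^2\le NT^{-2}\Exp\norm{\bP\x_1}^4\le CT^{3\eta-\gamma}\to0 .
\end{equation}

Next we compute the second-order term. Since $\bP\A\B^{1/2}=0$, the matrices $\Y_i=\bP\x_i\x_i^\top\B^{1/2}$ are centered, and
\[
 \bP\E\B\E\bP=T^{-2}\sum_{i,j}\Y_i\Y_j^\top .
\]
Put $\R=\Exp[\norm{\bP\x_1}^2\x_1\x_1^\top]$. The bounds above give $\norm\R\le CT^{1-\gamma+\eta}$ and $\tr\R\le CT^{1+3\eta}$. Terms with $i\ne j$ and different index sets $\{i,j\}$ are uncorrelated. Hence
\[
 \Exp\Bigl\|T^{-2}\sum_{i\ne j}\Y_i\Y_j^\top\Bigr\|_2^2\le\frac{2N^2}{T^4}\tr(\B\R\B\R)\le CT^{4\eta-\gamma}\to0 .
\]
The terms with $i=j$ sum to $T^{-2}\sum_i(\x_i^\top\B\x_i)\,\bP\x_i\x_i^\top\bP$. Checking on each eigenspace of $\A$, we find $\pm(l\B-\I)\preceq\A/(\eta l)$. Lemma~\ref{lem:quad} and $\tr(\A\Om)\le C\tr\Om^2$ give $\max_i\x_i^\top\A\x_i=O_P(T)$. Lemma~\ref{lem:diag} gives $\norm{\x_i}^2=T(1+o_P(1))$ uniformly in $i$. Thus $\x_i^\top\B\x_i=(T/l)(1+o_P(1))$ uniformly in $i$. The sum of these terms therefore lies between $(1\pm o_P(1))\,\bP(\A+\E)\bP/l$. Together with \eqref{eq:PEP}, this shows that
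\begin{equation}\label{eq:second}
 (1-\eta-o_P(1))\bP\preceq\bP\E\B\E\bP\preceq(1+o_P(1))\bP .
\end{equation}

On the range of $\I-\bP$ we have $l\I-\A\succeq\eta l\I$, while $|\lambda-l|+\norm\E=o_P(l)$. So, with probability tending to $1$, the compression of $\lambda\I-\A-\E$ to this range is positive definite. Its inverse $\tilde\B$, extended by $0$, lies between $(1\pm o_P(1))\B$. By Proposition~\ref{prop:matrix}(2), $\lambda$ is the $k$th eigenvalue of
\[
 \bP\A\bP+\bP\E\bP+\bP\E\tilde\B\E\bP
\]
on the range of $\bP$. Now \eqref{eq:PEP} and \eqref{eq:second} give $|\lambda-\lambda_k(\A)-1|\le\eta+o_P(1)$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Combine Propositions~\ref{prop:sub}(2) and~\ref{prop:shift}, with
\[
 d_N=\frac\kappa c\Bigl(\frac NT\,x_T+1\Bigr).
\]
The claim on the gaps follows because the variables $k\log(\Gamma_{k+1}/\Gamma_k)$ are independent and standard exponential.
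\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BS}]
(1) Since $u<\kappa$, Theorem~\ref{thm:profile} gives $\lambda_{r+1}(\C)<b_{r+1}$ with probability tending to $1$. If $r\ge1$, put $\Y=T^{-1/2}\F\J$. Then $\Y\Y^\top\to\I_K$ in probability, and
\[
 \X_\circ\Y^\top=\bL\Y\Y^\top+T^{-1}\La\Ps\J\F^\top,\qquad
 \Exp\norm{T^{-1}\La\Ps\J\F^\top}_2^2\le NK/T .
\]
Hence
\[
 s_r(\X_\circ)\norm\Y\ge s_r(\X_\circ\Y^\top)\ge(1-o_P(1))\,s_r(\bL)-O_P(1).
\]
By Lemma~\ref{lem:diag} and \eqref{eq:strength}, $\lambda_r(\C)>b_1$ with probability tending to $1$. On that event, $\lambda_k(\C)>b_k$ for all $k\le r$.

(2) The lower bounds of Theorem~\ref{thm:profile} extend to $k\le r$ by monotonicity, after enlarging $M_T$. If $a>1$, choose $\eps$ with $u/\kappa-\eps>1$. In either case, for every constant $M$ there is $\eta>0$ with the following property: if $M_T\le M$, the lower bound exceeds $\log(N/k)+1\ge b_k$ for all $k\le2\eta N$. Then $\BS(\C)\ge\eta N$ for large $N$. Let $M\to\infty$.
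\end{proof}

\section{Some useful lemmas}\label{sec:lemmas}

We have used Weyl's inequalities and Cauchy's interlacing theorem \cite{HJ} without comment. The other standard results are as follows.

\begin{prop}\label{prop:matrix}
\begin{enumerate}
\item {\rm(Ostrowski; see \cite{HJ}.)} If $\A\succeq0$ and $\D\succ0$, then for every $k$,
\[
 \lambda_k(\A)/\norm\D\le\lambda_k(\D^{-1/2}\A\D^{-1/2})\le\norm{\D^{-1}}\,\lambda_k(\A).
\]
\item {\rm(Inertia of Schur complements; see \cite{HJ}.)} Let $\A=[\A_{ij}]_{i,j\le2}$ be a symmetric block matrix, and suppose that $\lambda\I-\A_{22}\succ0$. Then $\A$ and $\A_{11}+\A_{12}(\lambda\I-\A_{22})^{-1}\A_{21}$ have equally many eigenvalues greater than $\lambda$, and equally many equal to $\lambda$.
\item {\rm(Lieb and Thirring \cite{LT}.)} If $\A,\G\succeq0$ and $p\ge1$, then $\tr(\G^{1/2}\A\G^{1/2})^p\le\tr(\G^p\A^p)$.
\end{enumerate}
\end{prop}

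\begin{prop}\label{prop:conc}
\begin{enumerate}
\item {\rm(Consequence of the convex distance inequality \cite[Theorem~4.1.1]{Tal}.)} Let $\x$ consist of independent subvectors, each of norm at most $R$. Let $\phi$ be convex and $L$-Lipschitz, and let $m$ be a median of $\phi(\x)$. Then, for $t>0$,
\[
 \Prob(\phi(\x)>m+t)\le2\exp\bigl(-t^2/(16L^2R^2)\bigr).
\]
\item {\rm(\cite[Lemma~1]{LM}.)} Let $\x$ be standard Gaussian, $\A\succeq0$ and $x>0$. With probability at least $1-2e^{-x}$,
\[
 |\x^\top\A\x-\tr\A|\le2\sqrt{x\norm\A\tr\A}+2x\norm\A .
\]
\end{enumerate}
\end{prop}

\begin{prop}[{Potter's bound \cite[Theorem~1.5.6]{BGT}}]\label{prop:potter}
Let $Q$ be positive and nonincreasing, and let $\kappa>0$. Suppose that $Q(x+y)/Q(x)\to e^{-\kappa y}$ as $x\to\infty$, for every $y$. Then for every $\eps>0$ there is $x_0$ such that
\[
 Q(x')\le(1+\eps)\,e^{2\kappa(x-x')}Q(x)\qquad(x\ge x'\ge x_0).
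\]
\end{prop}

\end{document}
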